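# FIXED NEURONS LOWER FUNCTIONAL DIMENSION: A PROOF BY COUNTING COLUMNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The rank of the empirical neural tangent kernel (NTK) of a ReLU network, also called its *batch functional dimension*, is constrained by the hidden neurons that keep one activation status on the whole data set. The main theorem of *Empirical NTK tracks task complexity* says that, for almost every parameter of a roughly monotonic architecture, the rank falls short of the number of parameters by an amount quadratic in the number of these neurons in each layer. The argument given there uses a Lie group action and its generic stabilizers. We give a one-page proof from the chain rule and a dimension count. The same count yields a stronger bound, valid for every architecture and wherever the rank is defined.

## 1 INTRODUCTION

The empirical NTK (Jacot et al., 2018) is the Gram matrix of the parameter gradients of a network on a batch of inputs. Its rank is therefore the rank of a Jacobian. For a ReLU network with $D$ parameters and $N$ hidden neurons, this rank is at most $D-N$ (Grigsby et al., 2022). Theorem 1 of *Empirical NTK tracks task complexity*, cited below as [ENTK], lowers the bound when some neurons are always-active or always-inactive on the batch. This note has two aims:

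(1) Prove that theorem in full by elementary linear algebra; and

(2) Find what remains true without its hypotheses on the architecture and the parameter.

We work with the columns of the Jacobian rather than with symmetries of the network, beginning from two observations:

(1) Each column is the product of a backward signal with either a forward signal or the constant $1$;

(2) If a neuron never changes status, its forward signal is an affine combination of those one layer earlier, and its backward signal is a linear combination of those one layer later.

These lead to the following results:

- *Consecutive layers have overlapping column spaces.* Counting each layer modulo the next gives a single upper bound on the rank, which treats active and inactive neurons alike. See Proposition 4.3.

- *The overlap forces a quadratic loss of rank.* That upper bound is affine in the forward dimensions and affine in the backward dimensions. Raising one family or the other to its maximum gives the two cases of the theorem. See Theorems 1 and 2.

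## 2 RELATED WORK

**Functional dimension and parameter space symmetries:** Batch functional dimension was defined and related to the NTK in Grigsby et al. (2022). Grillo & Montúfar (2026) show that the value $D-N$ is attained in architectures of width at least two. The theorem reproved here is due to [ENTK], whose argument uses the hidden symmetry group of Zhao et al. (2023). We know of no other argument for it, and compare with this one in Section 4.3. Gegenfurtner et al. (2026) compute fiber dimensions of shallow networks on an orthant, where the square of the number of linear neurons also appears. For networks without biases, Finkel et al. (2026) bound functional dimension by the dimension of a pattern variety.

**Forward and backward spans:** The closest ideas to ours are in Bushnaq et al. (2024), who identify three sources of degeneracy: dependent activations, dependent backpropagated gradients, and neurons that fire on the same inputs. Proposition 4.3 accounts for these together in the case of fixed neurons, without counting any direction twice. Singh et al. (2021) use the product structure of the Jacobian to compute its rank for deep linear networks. Serra et al. (2020) compress ReLU networks by deleting stably inactive neurons and merging dependent stably active ones. Part (b) of our Lemma 4.2 is the familiar infinitesimal form of scaling invariance, cf. Kunin et al. (2021).

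## 3 BACKGROUND AND NOTATION

### 3.1 RELU NETWORKS AND THEIR GATES

Fix an architecture $(n_0,\ldots,n_{d-1}|n_d)$ and a parameter $\theta=(W^1,b^1,\ldots,W^d,b^d)\in\mathbb R^D$. With $N=\sum_{\ell=1}^{d-1}n_\ell$ hidden neurons, we have

$$D-N=n_d+\sum_{\ell=1}^d n_\ell n_{\ell-1}. \tag{1}$$

Starting from $h_0(x)=x$, the network computes

$$z_\ell=W^\ell h_{\ell-1}+b^\ell\quad(1\le \ell\le d),\qquad h_{\ell,i}=\chi_{\ell,i}\,z_{\ell,i}\quad(1\le\ell<d), \tag{2}$$

and outputs $F_\theta=z_d$. The *gate* $\chi_{\ell,i}(x)$ equals $1$ if $z_{\ell,i}(x)>0$ and $0$ otherwise.

A hidden neuron is *fixed* on a set $X$ of inputs if its gate is constant on $X$. Always-active neurons ($z_{\ell,i}>0$ on $X$) and always-inactive neurons ($z_{\ell,i}<0$ on $X$) are fixed.

**Definition 3.1** ([ENTK]). *An architecture is* roughly monotonic *when at least one of the following holds:*

*(i) $n_\ell-1\le n_{\ell-1}$ for $1\le\ell\le d$;*

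*(ii) $n_\ell-1\le n_{\ell+1}$ for $0\le\ell\le d-1$.*

### 3.2 BATCH FUNCTIONAL DIMENSION AS A COLUMN RANK

Throughout, $X\subseteq\mathbb R^{n_0}$ is a nonempty set of inputs on which the Jacobian exists. That is, $\eta\mapsto F_\eta(x)$ is differentiable at $\theta$ for each $x\in X$. All functions of $x$ are restricted to $X$.

The *batch functional dimension* $\dim_{\rm ba.fun}(\theta,X)$ is the dimension of the span of the $D$ functions $\partial F_\theta/\partial\theta_j:X\to\mathbb R^{n_d}$. For finite $X$ these are the columns of the Jacobian, so this is the usual definition. For infinite $X$ it is the largest rank attained on a finite subset.

Define the backward signals $\delta_{\ell,i}:X\to\mathbb R^{n_d}$ by taking $\delta_{d,i}$ to be the $i$th standard basis vector and setting, for $1\le \ell<d$,

$$\delta_{\ell,i}=\chi_{\ell,i}\,g_{\ell,i},\qquad g_{\ell,i}=\sum_j W^{\ell+1}_{ji}\,\delta_{\ell+1,j}. \tag{3}$$

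The columns are then given by backpropagation:

$$\frac{\partial F_\theta}{\partial b^\ell_i}=\delta_{\ell,i},\qquad \frac{\partial F_\theta}{\partial W^\ell_{ij}}=\delta_{\ell,i}\,h_{\ell-1,j}. \tag{4}$$

When no hidden pre-activation vanishes at a point of $X$, (4) is the chain rule. For a given finite $X$, this already covers almost every $\theta$, since $z_{\ell,i}(x)$ is $b^\ell_i$ plus a function of the other parameters. In fact (4) holds whenever the Jacobian exists (Lee et al., 2023). Appendix B contains a short proof.

## 4 FIXED NEURONS AND FUNCTIONAL DIMENSION

In this section we (i) bound the rank in terms of the signals carried by the fixed neurons, (ii) state the resulting theorems, and (iii) compare with the original argument. The proofs are in Appendix A.

### 4.1 FIXED NEURONS MAKE CONSECUTIVE LAYERS OVERLAP

Let $K_\ell$ be the set of fixed neurons in layer $\ell$, with $K_0=K_d=\emptyset$. Put $k_\ell=|K_\ell|$ and $r_\ell=n_\ell-k_\ell$.

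**Definition 4.1.** *The forward and backward spans of a layer, and their fixed parts, are*

$$\begin{aligned}
U_\ell&=\operatorname{span}\{1,\ h_{\ell,i}: 1\le i\le n_\ell\}, & A_\ell&=\operatorname{span}\{1,\ h_{\ell,i}: i\in K_\ell\} &&(0\le \ell<d),\\
\Delta_\ell&=\operatorname{span}\{\delta_{\ell,i}: 1\le i\le n_\ell\}, & C_\ell&=\operatorname{span}\{\delta_{\ell,i}: i\in K_\ell\} &&(1\le \ell\le d).
\end{aligned}$$

*We write $a_\ell=\dim A_\ell-1$ and $c_\ell=\dim C_\ell$.*

Thus $a_0=c_d=0$, and

$$0\le a_\ell,c_\ell\le k_\ell,\qquad \dim U_\ell\le 1+r_\ell+a_\ell,\qquad \dim\Delta_\ell\le r_\ell+c_\ell. \tag{5}$$

For a space $P$ of vector-valued functions and a space $Q$ of scalar functions, let $PQ$ denote the span of their pointwise products. Its dimension is at most $\dim P\cdot\dim Q$. By (4), the columns belonging to layer $\ell$ span

$$V_\ell:=\Delta_\ell\,U_{\ell-1},$$

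and so $\dim_{\rm ba.fun}(\theta,X)=\dim(V_1+\cdots+V_d)$.

**Lemma 4.2.** *For each hidden layer $\ell$:*

*(a) $A_\ell\subseteq U_{\ell-1}$ and $C_\ell\subseteq\Delta_{\ell+1}$;*

*(b) $\delta_{\ell,i}\,z_{\ell,i}\in V_{\ell+1}$ for every $i$.*

**Proposition 4.3.** *We have $\dim_{\rm ba.fun}(\theta,X)\le n_d+B(a,c)$, where*

$$B(a,c)=\sum_{\ell=1}^{d}(r_\ell+c_\ell)(r_{\ell-1}+a_{\ell-1})-\sum_{\ell=1}^{d-1}a_\ell c_\ell .$$

### 4.2 THE OVERLAP FORCES A QUADRATIC LOSS OF RANK

The first statement is the main theorem of [ENTK], with no exceptional set of parameters.

**Theorem 1.** *Suppose the architecture is roughly monotonic, and that in each hidden layer $\ell$ at least $n_\ell^{fixed}$ neurons are always-active or always-inactive on $X$. Then*

$$\dim_{\rm ba.fun}(\theta,X)\le D-\sum_{\ell=1}^{d-1}\big(n_\ell-n_\ell^{fixed}\big)-\sum_{\ell=1}^{d-1}\big(n_\ell^{fixed}\big)^2 .$$

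It follows from a bound that places no condition on the widths.

**Theorem 2.** *For every architecture,*

$$\dim_{\rm ba.fun}(\theta,X)\le D-N-\max\left\{\sum_{\ell=1}^{d-1}k_\ell\min(k_\ell,n_{\ell-1}),\ \sum_{\ell=1}^{d-1}k_\ell\min(k_\ell,n_{\ell+1})\right\}.$$

The two inclusions in Lemma 4.2(a) imply that $B(a,c)$ does not decrease when we replace $a$ by $k$, or when we replace $c$ by $k$. These two replacements give the two sums in Theorem 2. Rough monotonicity enters only at the end, to ensure that every minimum in one of the sums is at least $k_\ell-1$.

*Remark* 4.4. Theorem 2 can be attained at any depth. Take the architecture $(n,\ldots,n|n)$ with all $W^\ell=\mathrm{Id}$ and $b^\ell=0$, and let $X$ be an affinely spanning subset of the open positive orthant. Every hidden neuron is always-active, and the bound equals $n(n+1)=\dim V_d$. The bound in Theorem 1 is larger by $N$.

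Theorem 2 also applies to the architecture $(1,10,10,10,10|1)$ used in the experiments of [ENTK], which is not roughly monotonic. With five fixed neurons per layer it gives $241$, compared with $D-N=321$.

### 4.3 COMPARISON WITH THE ORBIT ARGUMENT

The argument in [ENTK] passes to a mixed ReLU-linear network and lets a Lie group act on its parameters. It then studies generic stabilizers using Jordan forms, applies the orbit-stabilizer theorem, and invokes a result of Grigsby & Lindsey (2024) to pass from orbits to functional dimension. None of these steps is needed here. Counting columns also avoids two places where that argument fails as written.

- *Inactive neurons cannot be made linear.* In the architecture $(1,2|1)$, suppose the hidden pre-activations satisfy $z_{1,1}>0>z_{1,2}$ on a finite $X$. The group used in [ENTK] contains the shear $z_{1,1}\mapsto z_{1,1}+tz_{1,2}$, which sends the output weights $(w_1,w_2)$ to $(w_1,w_2-tw_1)$. For small $t$ this changes the output by $tw_1z_{1,2}$, so it is not a symmetry.

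- *Stabilizers need not be trivial in case (ii).* In the architecture $(1,5,4,3,2|1)$, every parameter admits nonzero $u,v\in\mathbb R^5$ with $W^2u=0$ and $v^T(W^1\ b^1)=0$. For small $t$, the change of basis $\mathrm{Id}+tuv^T$ in the first hidden layer fixes $\theta$, contrary to Proposition A.8 of [ENTK].

The proof in Appendix A shows that the theorem itself is correct.

## 5 CONCLUSIONS

The quadratic loss of rank caused by fixed neurons can be read off from the backpropagation formulas, by counting the columns of each layer modulo those of the next. The count requires no genericity and works for all widths. For roughly monotonic architectures it recovers and sharpens the bound of [ENTK].

## REFERENCES

[ENTK] *Empirical NTK tracks task complexity.* Manuscript, authors not listed.

L. Bushnaq et al. Using degeneracy in the loss landscape for mechanistic interpretability. arXiv:2405.10927, 2024.

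B. Finkel, Y. Fu, and C. Wu. Canonical activation patterns and ReLU pattern varieties. arXiv:2611.20346, 2026.

J. M. Gegenfurtner, M. Grillo, and G. Montúfar. The symmetries of three-layer ReLU networks. arXiv:2605.18319, 2026.

J. E. Grigsby and K. Lindsey. On functional dimension and persistent pseudodimension. arXiv:2410.17191, 2024.

J. E. Grigsby, K. Lindsey, R. Meyerhoff, and C. Wu. Functional dimension of feedforward ReLU neural networks. arXiv:2209.04036, 2022.

M. Grillo and G. Montúfar. Most ReLU networks admit identifiable parameters. arXiv:2605.03601, 2026.

A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

D. Kunin, J. Sagastuy-Brena, S. Ganguli, D. Yamins, and H. Tanaka. Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics. *ICLR*, 2021.

W. Lee, S. Park, and A. Aiken. On the correctness of automatic differentiation for neural networks with machine-representable parameters. *ICML*, 2023. arXiv:2301.13370.

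T. Serra, A. Kumar, and S. Ramalingam. Lossless compression of deep neural networks. arXiv:2001.00218, 2020.

S. P. Singh, G. Bachmann, and T. Hofmann. Analytic insights into structure and rank of neural network Hessian maps. arXiv:2106.16225, 2021.

B. Zhao, I. Ganev, R. Walters, R. Yu, and N. Dehmamy. Symmetries, flat minima, and the conserved quantities of gradient flow. *ICLR*, 2023. arXiv:2210.17216.

## A COUNTING COLUMNS LAYER BY LAYER

*Proof of Lemma 4.2.* By (2) and (3), $z_{\ell,i}\in U_{\ell-1}$ and $g_{\ell,i}\in\Delta_{\ell+1}$. If $i\in K_\ell$, then $h_{\ell,i}$ and $\delta_{\ell,i}$ are constant multiples of these two functions, respectively. This gives (a). For (b),

$$\delta_{\ell,i}\,z_{\ell,i}=g_{\ell,i}\,\chi_{\ell,i}\,z_{\ell,i}=g_{\ell,i}\,h_{\ell,i}\in\Delta_{\ell+1}U_\ell=V_{\ell+1}.\qquad\square$$

*Proof of Proposition 4.3.* Fix a hidden layer $\ell$ and put $m=r_{\ell-1}+a_{\ell-1}$, so that $\dim U_{\ell-1}\le m+1$. We count the summands of

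$$V_\ell=C_\ell\,U_{\ell-1}+\sum_{i\notin K_\ell}\delta_{\ell,i}\,U_{\ell-1}$$

modulo $V_{\ell+1}$.

- By Lemma 4.2(a), $A_\ell$ is a subspace of $U_{\ell-1}$ of codimension at most $m-a_\ell$, and $C_\ell A_\ell\subseteq\Delta_{\ell+1}U_\ell=V_{\ell+1}$. So the first summand contributes at most $c_\ell(m-a_\ell)$ dimensions.

- If $i\notin K_\ell$, then $z_{\ell,i}$ is positive somewhere on $X$, so it is a nonzero element of $U_{\ell-1}$. By Lemma 4.2(b), multiplication by $\delta_{\ell,i}$ sends it into $V_{\ell+1}$. So each of the other $r_\ell$ summands contributes at most $m$ dimensions.

Adding $V_\ell$ to $V_{\ell+1}+\cdots+V_d$ therefore raises the dimension by at most $(r_\ell+c_\ell)m-a_\ell c_\ell$. For the last layer, $r_d+c_d=n_d$ gives

$$\dim V_d\le n_d+(r_d+c_d)(r_{d-1}+a_{d-1}).$$

Summing over the layers proves the claim. $\square$

*Proof of Theorem 2.* For fixed $c$, the function $B$ is affine in $(a_1,\ldots,a_{d-1})$. The coefficient of $a_\ell$ is $r_{\ell+1}+c_{\ell+1}-c_\ell$, which is nonnegative by (5) and the inclusion $C_\ell\subseteq\Delta_{\ell+1}$. Since $a_\ell\le k_\ell$,

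$$B(a,c)\le B(k,c)=\sum_{\ell=1}^d n_\ell n_{\ell-1}-\sum_{\ell=1}^{d-1}\big[(k_\ell-c_\ell)\,n_{\ell-1}+c_\ell\,k_\ell\big].$$

As $0\le c_\ell\le k_\ell$, the bracket is at least $k_\ell\min(k_\ell,n_{\ell-1})$.

Likewise, for fixed $a$ the coefficient of $c_\ell$ is $r_{\ell-1}+a_{\ell-1}-a_\ell$, which is nonnegative by (5) and the inclusion $A_\ell\subseteq U_{\ell-1}$. Hence

$$B(a,c)\le B(a,k)=\sum_{\ell=1}^d n_\ell n_{\ell-1}-\sum_{\ell=1}^{d-1}\big[(k_\ell-a_\ell)\,n_{\ell+1}+a_\ell\,k_\ell\big],$$

and this bracket is at least $k_\ell\min(k_\ell,n_{\ell+1})$. Now apply Proposition 4.3 and (1). $\square$

*Proof of Theorem 1.* Since $k_\ell\le n_\ell$, condition (i) gives $\min(k_\ell,n_{\ell-1})\ge k_\ell-1$ for every hidden layer, and condition (ii) gives $\min(k_\ell,n_{\ell+1})\ge k_\ell-1$. Also $k_\ell\ge n_\ell^{fixed}$. In either case, Theorem 2 yields

$$\dim_{\rm ba.fun}(\theta,X)\le D-N-\sum_{\ell=1}^{d-1}k_\ell(k_\ell-1)\le D-\sum_{\ell=1}^{d-1}\Big[n_\ell+n_\ell^{fixed}\big(n_\ell^{fixed}-1\big)\Big],$$

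which is the stated bound. $\square$

## B INPUTS AT WHICH A PRE-ACTIVATION VANISHES

The following special case of a theorem of Lee et al. (2023) is needed only when a hidden pre-activation is exactly $0$ at a point of $X$.

**Lemma B.1.** *If $\eta\mapsto F_\eta(x)$ is differentiable at $\theta$, then (4) holds at $x$.*

*Proof.* Freeze the gates $\chi_{\ell,i}(x)$ at their values for $\theta$, and run (2) with a variable parameter $\eta$. This produces polynomials $\hat z_{\ell,i}(\eta)$ and a polynomial output $\hat F(\eta)$. By the chain rule, the partial derivatives of $\hat F$ at $\theta$ are the right-hand sides of (4).

Each $\hat z_{\ell,i}$ has derivative $1$ in its own bias and does not depend on any other bias in layer $\ell$ or later. The differentials of the $\hat z_{\ell,i}$ at $\theta$ are therefore linearly independent. So the directions $v$ on which they are all negative form a nonempty open set.

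For such $v$ and small $t>0$, a hidden $\hat z_{\ell,i}(\theta+tv)$ is positive exactly when its frozen gate is $1$. By induction on $\ell$, the frozen computation at $\theta+tv$ is then the true one, so $\hat F(\theta+tv)=F_{\theta+tv}(x)$. The differentials of $\hat F$ and $\eta\mapsto F_\eta(x)$ at $\theta$ thus agree on a nonempty open set of directions, and hence are equal. $\square$
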